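\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{An infinite cascade of ground states for the one-dimensional discrete saturable nonlinear Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ground states of prescribed power $P$ of the self-focusing saturable nonlinear Schr\"odinger equation on the lattice $\Z$, with constant background intensity. Computations going back to 2004 indicate that site-centered and bond-centered solitons repeatedly exchange the role of ground state as $P$ grows. We prove that this exchange takes place infinitely often, for every value $\gamma>0$ of the nonlinear coefficient. For large $P$ the ground state is unique up to phase and translation, except at a sequence of powers $P_N\sim\gamma\pi^{-2}N^3\log N$. At $P_N$ there are exactly two ground states, one of each type, and the ground state jumps from one to the other. The $P_N$ are exactly the large zeros of the Peierls--Nabarro barrier. The main step is to show that a wide ground state has only one possible edge profile. We obtain this from a positivity property of the saturable nonlinearity in the complex plane.
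\end{abstract}

\section{Introduction}

Light beams in a photorefractive medium are described by the saturable nonlinear Schr\"odinger (NLS) equation
\begin{equation}\label{eq:NLS}
i\frac{\partial\phi}{\partial z}=-\triangle\phi+\Gamma\left(1-\frac{1}{a+|\phi|^2}\right)\phi ,
\end{equation}
where $a>0$ is the background intensity. A ground state is a minimizer of the energy at fixed power. Liu \cite{Liu} discretized this problem by finite differences and, for $\Gamma>0$, gave a positivity preserving iteration that converges globally to a positive solution of the resulting nonlinear algebraic eigenvalue problem (NAEP). For that sign the energy is convex in the density $|\phi|^2$. Self-trapped beams require $\Gamma<0$. Convexity is then lost, and one first has to ask whether the discrete ground state is unique and how it depends on the power.

We answer these questions for large power, in one dimension and with constant $a$. Let $\Gamma<0$, and use the three-point Laplacian with mesh size $h$ on the whole line. After scaling the unknown by $\sqrt a$, and shifting and scaling the eigenvalue, the NAEP becomes
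\begin{equation}\label{eq:NAEP}
-\Delta u_n+\gamma g(u_n)=\lambda u_n\quad(n\in\Z),\qquad \|\bu\|^2=P,\qquad g(s)=\frac{s}{1+s^2}.
\end{equation}
Here $\Delta u_n=u_{n+1}-2u_n+u_{n-1}$ and $\gamma=|\Gamma|h^2/a$. Equation \eqref{eq:NAEP} is also the standard model of an array of saturable waveguides. Its ground states are the minimizers in
\begin{equation}\label{eq:E}
E(P)=\inf\{H(\bu)\ |\ \bu\in\ell^2(\Z),\ \|\bu\|^2=P\},\qquad
H(\bu)=\sum_n\bigl(|u_{n+1}-u_n|^2+\gamma G(|u_n|)\bigr),
\end{equation}
where $G(s)=\log(1+s^2)$. A vector is \emph{site-centered} if $u_{k-n}=u_n$ for all $n$ and some even $k$, and \emph{bond-centered} if this holds for some odd $k$. Let $E_s(P)$ and $E_b(P)$ be the infima \eqref{eq:E} over these two classes. Their difference $E_b-E_s$ is the Peierls--Nabarro barrier.

Had\v zievski, Maluckov, Stepi\'c and Kip \cite{HMSK} found numerically that the energy difference between the two types of solitons changes sign repeatedly as $P$ grows. This observation started an extensive study of soliton mobility in saturable lattices \cite{MCKC,NVS,VJ}; see the review \cite{JJ}. Khare et al.\ \cite{KRSS} gave explicit solitons without a barrier at one special eigenvalue. Alfimov et al.\ \cite{AKLP} used asymptotics beyond all orders and computation to study a related sequence of ``transparent'' mesh sizes. The rigorous results known to us concern the existence of lattice solitons \cite{Her,PR,Wei} and, for the cubic equation, the exponential smallness of the barrier near the continuum limit \cite{JW}. We know of no proof, for any $\gamma$, that the exchange continues indefinitely.

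Our main result, Theorem~\ref{thm:main}, holds for every $\gamma>0$, and hence on every mesh. It gives an increasing sequence of powers
\[
P_N\sim\frac{\gamma}{\pi^2}N^3\log N
\]
with the following properties for all large $N$. Between $P_{N-1}$ and $P_N$ the ground state is unique up to phase and translation. It is site-centered for odd $N$ and bond-centered for even $N$. At $P_N$ both types are ground states, and the eigenvalue jumps. In particular, no continuous branch of solutions of \eqref{eq:NAEP} consists of ground states for all large $P$.

A ground state of large power is a wide cosine cap with two edges. Each edge approaches an orbit on the unstable manifold of an area preserving map. The difficulty is to show that the lattice selects exactly one of these orbits, although the selecting force is expected to be exponentially small when $\gamma$ is small. The use of complex singularities to detect such effects goes back to Ushiki \cite{Ush} and Lazutkin (see \cite{GL}). Our additional observation is that $g$ maps the right half-plane into itself. We deduce that the function measuring the force is injective on a set of complex orbits that move monotonically through the first quadrant. This yields uniqueness of the edge without any perturbation argument.

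Section~2 collects basic properties of ground states. Section~3 proves the uniqueness of the edge. Section~4 establishes the cascade and a partial result in higher dimensions, and Section~5 concludes.

Bold letters denote sequences, and $\|\cdot\|$ is the $\ell^2$-norm. We write $p_n=u_{n+1}-u_n$. The number $\gamma>0$ is fixed, and the constants $c,C>0$ do not depend on $P$. The notation $X\asymp Y$ means $cY\le X\le CY$. Asymptotic statements about ground states refer to $P\to\infty$ and are uniform over the ground states of power $P$.

\section{Some basic properties of ground states}

Put
\[
R(\bw)=\sum_n\Bigl(|w_{n+1}-w_n|^2+\frac{\gamma|w_n|^2}{1+|w_n|^2}\Bigr)\le H(\bw).
\]
For $\bw\ne0$, the function $s\mapsto H(\sqrt s\,\bw)$ is strictly concave and has derivative $R(\bw)$ at $s=1$. Hence $E$ is concave, and
\begin{equation}\label{eq:scale}
H(\sqrt s\,\bw)\le H(\bw)+(s-1)R(\bw),\qquad
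E(P)\le H(\bw)-(\|\bw\|^2-P)\frac{R(\bw)}{\|\bw\|^2}.
\end{equation}
Part (i) of the first lemma is the usual concentration-compactness argument; see \cite{CL,Wei}.

\begin{lemma}\label{lem:exist}
We have $E(P)/P\to0$, and the following hold for large $P$.
\begin{enumerate}
\item[{\rm(i)}] If $\|\bw^k\|^2\to P$ and $H(\bw^k)\to E(P)$, then translates of a subsequence of $\bw^k$ converge in $\ell^2$ to a ground state.
\item[{\rm(ii)}] Up to a constant phase, a ground state is a positive solution of \eqref{eq:NAEP} with $\lambda=R(\bu)/P$. It is nondecreasing up to its maximum and nonincreasing afterwards.
\item[{\rm(iii)}] Ground states of powers $P<P'$ have eigenvalues $\lambda\ge\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector that is constant on $k$ consecutive sites and zero elsewhere gives $\limsup E(P)/P\le2/k$. Thus $E(P)/P\to0$, and we may assume $E(P)<\gamma P$.

(i). If $\|\bw^k\|_\infty\to0$, then $\liminf H(\bw^k)\ge\gamma P$, which is impossible. So translates of a subsequence converge weakly to some $\bu\neq0$, and $H(\bw^k)=H(\bu)+H(\bw^k-\bu)+o(1)$. By strict concavity, $H(\bw)>\|\bw\|^2E(P)/P$ whenever $0<\|\bw\|^2<P$. If $\|\bu\|^2<P$, applying this to both terms gives $E(P)>E(P)$. Hence the convergence is strong.

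(ii). The vector $|\bu|$ is also a ground state, so it solves \eqref{eq:NAEP} with $\lambda=R(|\bu|)/P$. A zero entry would force its neighbors, and then all entries, to vanish. So $|\bu|>0$, and $H(\bu)=H(|\bu|)$ shows that the phase is constant.

Let $\bu>0$. If the last assertion fails, there are $j<k$ with $u_j\le u_{j\pm1}$ and $u_j<u_k$. Choose $l\ge k$ with $u_l\ge u_j>u_{l+1}$. Remove the entry $u_j$ and reinsert it between $u_l$ and $u_{l+1}$. Neither operation increases $\sum p_n^2$, so the new vector is a ground state. It agrees with $\bu$ for $n<j$. By \eqref{eq:NAEP} it has the same eigenvalue and equals $\bu$. This gives $u_j=\dots=u_l$, a contradiction.

(iii). By \eqref{eq:scale}, $E(P')\le E(P)+\lambda(P'-P)$ and $E(P)\le E(P')+\lambda'(P-P')$. Add these inequalities.
\end{proof}

From now on ground states are taken positive. The continuous equation has a first integral. On the lattice it is conserved up to the error of the trapezoidal rule,
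\begin{equation}\label{eq:D}
D_n=p_n\bigl(g(u_n)+g(u_{n+1})\bigr)-G(u_{n+1})+G(u_n)
=p_n^3\int_0^1t(1-t)\,g''(u_n+tp_n)\,dt .
\end{equation}
Indeed, let $\bu$ solve the recurrence in \eqref{eq:NAEP} and tend to zero at $-\infty$. Multiplying $p_k-p_{k-1}=\gamma g(u_k)-\lambda u_k$ by $p_k+p_{k-1}$ and summing over $k\le n$ gives
\begin{equation}\label{eq:FI}
p_{n-1}p_n+\lambda u_n^2=\gamma G(u_n)+\gamma I_n,\qquad I_n=\sum_{k<n}D_k .
\end{equation}

Fix $\theta\in(0,1/4]$. The \emph{width} $N=N(\bu)$ of a ground state is the number of entries $u_n\ge\theta$. We call $\bu$ \emph{normalized} if $u_0<\theta\le u_1$. Let $M=\max_nu_n$, and let $m$ be the first index with $u_m=M$.

\begin{lemma}\label{lem:asym}
Normalized ground states have the following properties as $P\to\infty$.
\begin{enumerate}
\item[{\rm(i)}] For each $t_1<\pi/2$, we have $u_{m+k}/M-\cos(\sqrt\lambda\,k)\to0$ uniformly for $\sqrt\lambda\,|k|\le t_1$. Moreover,
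\[
\lambda\sim\frac{\pi^2}{N^2},\qquad m\sim\frac N2,\qquad \lambda M^2\sim2\gamma\log N,\qquad
P\sim\frac{NM^2}{2}\sim\frac{\gamma}{\pi^2}N^3\log N .
\]
\item[{\rm(ii)}] For $n\le0$, we have $u_n\le(1+\gamma/2)^n$. For $1\le n\le m$,
\[
u_n\asymp n\sqrt{\log(n+1)},\qquad |p_n|\le C\sqrt{\log(n+1)},\qquad |D_n|\le Cn^{-3}.
\]
\item[{\rm(iii)}] $|\lambda M^2-\gamma G(M)|\le(2+o(1))\lambda M^2/N$, and $|I_n|\le C(n^{-2}+N^{-1}\log N)$ for $1\le n\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) and (ii). Since $0<\lambda\le E(P)/P$ and $\gamma G(M)/M^2\le E(P)/P$, we have $\lambda\to0$ and $M\to\infty$. Equation \eqref{eq:NAEP} gives $u_{n+1}\le(2+\gamma)u_n$ for all $n$, and $p_n\ge\gamma u_n/2$ for $n\le0$. This proves the bound for $n\le0$ and shows that $c\le p_0\le C$.

We first bound $I_n$. As long as $\gamma g(u_n)\ge\lambda u_n$, the differences $p_n$ increase. In this range $u_n\ge cn$, and hence
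\[
p_n\le p_0+\gamma\sum_{k=1}^n\frac1{u_k}\le C\log(2+u_n).
\]
Afterwards $p_n$ decreases, so the last bound holds for $0\le n<m$. As $|g''(s)|\le C(1+s)^{-3}$, comparison with an integral gives
\[
\sum_{k<m}|D_k|\le C+C\sum_{0\le k<m}\frac{\log^2(2+u_k)}{(1+u_k)^3}\,p_k\le C .
\]

At the maximum, $p_{m-1}\ge0\ge p_m$ and $p_{m-1}-p_m\le\lambda M$. So $|p_{m-1}p_m|\le\lambda^2M^2$, and \eqref{eq:FI} gives $\lambda M^2\sim\gamma G(M)$. In particular, $\lambda M\to0$. Since $G(s)/s^2$ decreases, we also get
\begin{equation}\label{eq:half}
\lambda s^2\le\tfrac12\gamma G(s)\qquad(0\le s\le M/2).
\end{equation}
Together with $|p_n-p_{n-1}|\le C$, identity \eqref{eq:FI} now gives $|p_n|\le C\sqrt{G(u_n)}$ for $1\le n\le m$. It also gives $p_n\ge c\sqrt{G(u_n)}$ while $u_n\le M/2$; for bounded $u_n$ use $p_n\ge p_0$ instead. Thus $u_n\asymp n\sqrt{\log(n+1)}$ while $u_n\le M/2$. The same applies to the mirror image of $\bu$. Consequently, for fixed small $\eta$ and large $P$, at most $C\eta\lambda^{-1/2}$ entries lie in $[\theta,\eta M]$.

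Where $u_n\ge\eta M$, we have $\lambda^{-1}\Delta(u_n/M)=-u_n/M+o(1)$, because $\lambda M^2\to\infty$. This is the standard scheme for $f''=-f$ with step $\sqrt\lambda$. Its initial slope satisfies $|p_m|/(M\sqrt\lambda)\le\sqrt\lambda$, so it converges to the cosine. Letting $\eta\to0$ gives the rest of (i). It also extends the estimate for $u_n$ to all $1\le n\le m$. The bounds for $p_n$ and $D_n$ follow.

(iii). Let $\bw^+$ be obtained from $\bu$ by repeating the entry $u_m$, and $\bw^-$ by deleting it. The deletion changes $\sum p_n^2$ by $2p_{m-1}p_m\le0$. Thus
\[
\|\bw^\pm\|^2=P\pm M^2,\qquad H(\bw^\pm)\le E(P)\pm\gamma G(M),\qquad R(\bw^\pm)=\lambda P+O(1).
\]
By \eqref{eq:scale},
\[
0\le\pm\bigl(\gamma G(M)-\lambda M^2\bigr)+(1+o(1))\lambda M^4/P .
\]
This is the first assertion. By \eqref{eq:FI} it implies $|I_m|\le CN^{-1}\log N$, and (ii) gives $|I_n-I_m|\le Cn^{-2}$.
\end{proof}

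\section{The edge of a wide ground state}

An \emph{edge} is a positive solution of
\begin{equation}\label{eq:edge}
\Delta u_n=\gamma g(u_n)
\end{equation}
that tends to zero as $n\to-\infty$. There is a one-parameter family of edges. In this section we show that only one of them, up to translation, is a limit of ground states.

\subsection{The splitting function}

Define $\kappa>0$ by $2\cosh\kappa=2+\gamma$. The origin is a hyperbolic fixed point of \eqref{eq:edge}. By the analytic unstable manifold theorem, there is an odd function $Y(z)=z+O(z^3)$, holomorphic near $0$ and with real coefficients, such that $U(x)=Y(e^{\kappa x})$ satisfies
\begin{equation}\label{eq:U}
U(x+1)-2U(x)+U(x-1)=\gamma g(U(x)).
\end{equation}
This equation extends $U$ to a meromorphic function on $\mathbb C$. The edges are the sequences $u_n=U(x+n)$ with $x\in\R$.

We use the notation $u_n$, $p_n$, $D_n$, $I_n$ also for complex $x$ in the strip
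\[
S=\{x\ |\ |\im x|<\rho\},\qquad \rho=\frac{\pi}{2\kappa}.
\]
Near $z=0$, the maps $Y(z)$ and $Y(e^\kappa z)-Y(z)$ are conformal and preserve each half-axis. They therefore preserve each quadrant. The decisive property of the saturable nonlinearity is that
\[
g(s)=\frac12\Bigl(\frac1{s-i}+\frac1{s+i}\Bigr)
\]
has positive real part when $\re s>0$. By induction, $\re u_n$ and $\re p_n$ are positive and increasing in $n$ for every $x\in S$. With the principal branch of $G$, formulas \eqref{eq:D} and \eqref{eq:FI} remain valid, with $\lambda=0$.

More generally, let a solution of \eqref{eq:edge} have $r_0=\re u_0>0$ and $r_1=\re p_{-1}>0$. Since $|g(s)|\le1/\re s$ and $|g''(s)|\le2/(\re s)^3$, we have for $n\ge0$
\begin{equation}\label{eq:tail}
\re u_n\ge r_0+nr_1,\qquad
|p_n|\le|p_{-1}|+\sum_{k=0}^n\frac{\gamma}{r_0+kr_1},\qquad
|D_n|\le\frac{|p_n|^3}{(r_0+nr_1)^3}.
\end{equation}

\begin{lemma}\label{lem:I}
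The \emph{splitting function} $I(x)=\sum_{n\in\Z}D_n$ is holomorphic in $S$, has period $1$, and is real on $\R$. As $n\to+\infty$, locally uniformly in $S$,
\[
p_n=O(\log n),\qquad |u_n|/n\to\infty,\qquad p_n^2-\gamma G(u_n)\to\gamma I,\qquad \im(p_n^2)\to\gamma\im I .
\]
\end{lemma}

\begin{proof}
The terms $D_n$ decay geometrically at $-\infty$. By \eqref{eq:tail}, $p_n=O(\log n)$ and $D_n=O(n^{-3}\log^3n)$ at $+\infty$. So the series converges locally uniformly. Since $p_n^2-p_{n-1}p_n=\gamma g(u_n)p_n\to0$, identity \eqref{eq:FI} gives $p_n^2-\gamma G(u_n)\to\gamma I$.

Now $\re G(u_n)\to\infty$, $|\im G(u_n)|<\pi$ and $\re p_n>0$. Hence $\re p_n\to\infty$ and $\arg p_n\to0$. Summation gives $|u_n|/n\to\infty$ and $\arg u_n\to0$, so $\im G(u_n)\to0$.
\end{proof}

For real $x$, put $\varphi_n=U'(x+n)$ and $\psi_n=\varphi_{n+1}-\varphi_n$. Then $\Delta\varphi_n=\gamma g'(u_n)\varphi_n$, and $\varphi_n,\psi_n>0$ for very negative $n$. We call $x$ \emph{stable} if $\varphi_n>0$ for all $n$.

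\begin{lemma}\label{lem:stable}
A real $x$ is stable if and only if $I'(x)\ge0$. In that case $\psi_n>0$ for all $n$.
\end{lemma}

\begin{proof}
Suppose that $\varphi_n$ has one sign for large $n$. Since $g'<0$ on $(1,\infty)$, the sequence $|\varphi_n|$ is eventually concave. Hence $\psi_n=O(1)$ and $\varphi_n=O(n)$. By Lemma~\ref{lem:I}, the quantities $g(u_n)\varphi_n$ and $p_n\psi_{n-1}-p_{n-1}\psi_n$ tend to zero. Differentiating \eqref{eq:FI} in $x$, we obtain
\begin{equation}\label{eq:Iprime}
\gamma I'(x)=2\lim_{n\to\infty}p_{n-1}\psi_n=2\lim_{n\to\infty}W_n,\qquad W_n=p_{n-1}\varphi_{n+1}-p_n\varphi_n .
\end{equation}

Let $x$ be stable. Then $\psi_n$ is nondecreasing while $u_n\le1$ and strictly decreasing afterwards. If some $\psi_n\le0$, then $\varphi_n$ would eventually become negative. So all $\psi_n>0$, and \eqref{eq:Iprime} gives $I'(x)\ge0$.

Now let $x$ be unstable, and let $k$ be the first index with $\varphi_{k+1}\le0$. Let $\beta_n$ be the mean of $g'$ on $[u_n,u_{n+1}]$, so that $\Delta p_n=\gamma\beta_np_n$. Summation by parts gives
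\[
\gamma\sum_{n\le k}\bigl(g'(u_n)-\beta_n\bigr)p_n\varphi_n=p_k\varphi_{k+1}-p_{k+1}\varphi_k<0 .
\]
Thus $g'(u_j)<\beta_j$ for some $j\le k$. The function $g'$ decreases on $(0,\sqrt3)$ and increases on $(\sqrt3,\infty)$. Therefore $u_{j+1}>\sqrt3$, and $g'(u_n)\ge\beta_{n-1}$ for every $n\ge j+1$. We have $W_k<0$ and
\[
W_n-W_{n-1}=\gamma\bigl(g'(u_n)-\beta_{n-1}\bigr)p_{n-1}\varphi_n .
\]
By induction, $W_n\le W_k$ and $\varphi_{n+1}<0$ for all $n>k$. Hence $I'(x)<0$ by \eqref{eq:Iprime}.
\end{proof}

\begin{lemma}\label{lem:limit}
Every sequence of normalized ground states with $P\to\infty$ has a subsequence that converges entrywise to $U(x+n)$, where $x$ is a stable zero of $I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:asym}(ii), a subsequence converges to an edge $U(x+n)$. Part (iii) of that lemma gives $|I_n(x)|\le Cn^{-2}$, so $I(x)=0$.

Let $\boldsymbol\chi$ be real and finitely supported. For $\bw=\bu+\boldsymbol\chi$ we have $\|\bw\|^2-P=O(1)$ and $R(\bw)=o(P)$. So \eqref{eq:scale} gives $H(\bu+\boldsymbol\chi)-H(\bu)\ge-o(1)$. Passing to the limit and taking the second variation shows that the bounded operator $\mathcal L=-\Delta+\gamma g'(U(x+n))$ is nonnegative.

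Suppose that $k$ is the first index with $\varphi_{k+1}\le0$. Put $\chi_n=\varphi_n$ for $n\le k$ and $\chi_n=0$ otherwise. Then $\langle\mathcal L\boldsymbol\chi,\boldsymbol\chi\rangle=\varphi_k\varphi_{k+1}\le0$, so $\mathcal L\boldsymbol\chi=0$. But $(\mathcal L\boldsymbol\chi)_{k+1}=-\varphi_k\neq0$. Hence $x$ is stable.
\end{proof}

In particular, $I$ has a stable zero. The next lemma uses the classical relation between action and area for area preserving maps \cite{MMP}.

\begin{lemma}\label{lem:two}
The function $I$ has at least two distinct real zeros modulo $1$.
\end{lemma}

\begin{proof}
The map $T:(u_n,p_{n-1})\mapsto(u_{n+1},p_n)$ defined by \eqref{eq:edge} is an area preserving diffeomorphism of $\R^2$. The curve $Z(x)=(U(x),U(x)-U(x-1))$ satisfies $T(Z(x))=Z(x+1)$. It is injective near $-\infty$, and hence on $\R$. For the orbit with $u_0=u>0$ and $p_{-1}=p$, where $\re p>0$, define
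\[
J(u,p)=p\bigl(p+\gamma g(u)\bigr)-\gamma G(u)+\gamma\sum_{n\ge0}D_n .
\]
The computation leading to \eqref{eq:FI} shows that $J\circ T=J$ and $J(Z(x))=\gamma I(x)$.

By \eqref{eq:tail}, the sum in $J$ tends to zero as $u\to\infty$, uniformly in the disc $|p-\sqrt{\gamma G(u)}|\le1$. By Rouch\'e's theorem, for large $u$ the function $J(u,\cdot)$ has exactly one zero $\zeta(u)$ in this disc. It is real and smooth in $u$, and $\zeta(u)^2=\gamma G(u)+o(1)$. It follows that $T$ maps the far part of the graph of $\zeta$ into that graph.

Suppose that the real zeros of $I$ are exactly $x+\Z$, and let $u_n=U(x+n)$. For large $n$, the arc $Z([x+n,x+n+1])$ meets the graph of $\zeta$ exactly at its two end points. Together with the graph over $[u_n,u_{n+1}]$, it forms a Jordan curve $\mathcal C_n$, and $T\mathcal C_n=\mathcal C_{n+1}$. So the enclosed area $|\oint_{\mathcal C_n}p\,du|$ is a positive constant.

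Put $f(s)=2(U(s)-U(s-1))U'(s)$. By \eqref{eq:U}, the derivative of $(U(s+1)-U(s))^2+\gamma G(U(s))$ is $f(s+1)-f(s)$. Thus, along the first arc,
\[
2\int p\,du=\int_{x+n}^{x+n+1}f(s)\,ds=p_n^2+\gamma G(u_n)=2p_n^2+o(1).
\]
Along the second arc $\zeta^2=p_n^2+o(1)$, so $2\int\zeta\,du=2p_n^2+o(1)$ as well. The area therefore tends to zero, a contradiction.
\end{proof}

\subsection{Uniqueness of the stable zero}

We extend the notion of stability to complex $x$ by setting
\[
\Omega=\{x\ |\ 0<\im x<\rho,\quad \im I(x)>0,\quad \im p_n\ge0\text{ for all }n\}.
\]
This set is invariant under integer translations. For $x\in\Omega$, all $u_n$ and $p_n$ lie in the closed first quadrant. Also $\im u_n>0$, and $|u_n|$ is strictly increasing. The imaginary part of \eqref{eq:edge} reads
\begin{equation}\label{eq:im}
\Delta(\im u_n)=c_n\im u_n,\qquad c_n=\gamma\,\frac{1-|u_n|^2}{|1+u_n^2|^2}.
\end{equation}

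\begin{lemma}\label{lem:open}
\begin{enumerate}
\item[{\rm(i)}] The set $\Omega$ is open.
\item[{\rm(ii)}] Every stable real point has a neighborhood in which the conditions $\im x>0$ and $\im I(x)>0$ imply $x\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Let $x\in\Omega$. By \eqref{eq:im}, $\im p_n$ is nondecreasing while $|u_n|\le1$ and strictly decreasing afterwards. It is positive for very negative $n$ and is never negative. So it is positive for all $n$. Near $x$, this inequality persists for very negative $n$ by preservation of quadrants, for large $n$ by Lemma~\ref{lem:I}, and for the remaining $n$ by continuity.

(ii). By Lemma~\ref{lem:I}, there is $K\ge1$ such that $-1/(8n^2)\le c_n<0$ for all $n\ge K$ and all $x$ near the stable point. At the stable point, $dp_n/dx=\psi_n>0$. So, in a smaller neighborhood, $\im x>0$ implies $\im p_n>0$ and $\xi_n:=\im u_n>0$ for all $n\le K$.

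If also $\im I(x)>0$, then Lemma~\ref{lem:I} gives $\im p_n\ge c/\log n$ for large $n$, with $c$ depending on $x$. Hence $\xi_n\to+\infty$. Suppose that $[k,l]$ is a maximal interval on which $\xi_n\le0$. Let $\chi_n=\xi_n$ on this interval and $\chi_n=0$ elsewhere. Then $\boldsymbol\chi\ne0$ by \eqref{eq:im}, and
\[
\sum_n\bigl((\chi_{n+1}-\chi_n)^2+c_n\chi_n^2\bigr)=\xi_{k-1}\xi_k+\xi_l\xi_{l+1}\le0 .
\]
This contradicts Hardy's inequality $\sum(\chi_{n+1}-\chi_n)^2\ge\sum_{n\ge1}\chi_n^2/(4n^2)$. So $\xi_n$ is positive and concave for $n\ge K$, and is therefore nondecreasing. Thus $x\in\Omega$.
\end{proof}

\begin{lemma}\label{lem:inj}
The function $I$ is not constant, and it is injective on $\Omega/\Z$.
\end{lemma}

\begin{proof}
\emph{Step 1: the upper boundary of the strip.} Put $y(t)=-iU(t+i\rho)$. Then
\begin{equation}\label{eq:y}
y(t+1)-2y(t)+y(t-1)=\frac{\gamma y(t)}{1-y(t)^2}.
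\end{equation}
Write $y(t)=\sum_{k\ge1}y_ke^{k\kappa t}$, where $y_1=1$. For $k>1$, the number $(2\cosh k\kappa-2\cosh\kappa)y_k$ is the $k$th coefficient of $\gamma(y^3+y^5+\cdots)$. By induction, all $y_k\ge0$.

If the series converges at a real $t_1$ to a value less than $1$, then $|y|<1$ for $\re t\le t_1$. By \eqref{eq:y}, the series then converges for $\re t<t_1+1$. Let $t_0$ be the supremum of such $t_1$; it is finite because $y(t)\ge e^{\kappa t}$. We conclude that $y$ is finite and $y'>0$ on $(-\infty,t_0+1)$, and that $y(t_0)=1$.

We claim that $x_0=t_0+i\rho$ is, modulo $1$, the only possible limit point of $\Omega$ on the line $\im x=\rho$. Suppose that $t+i\rho$ is a limit point with $t_0<t<t_0+1$. Then $y(t)>1$. By \eqref{eq:y} and the definition of $\Omega$, induction shows that the numbers $y(t+n)$, $n\ge0$, are finite and nondecreasing. By \eqref{eq:y} they are concave in $n$, and hence are $O(n)$. Their second differences are then at most $-c/n$. So their first differences tend to $-\infty$, a contradiction.

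\emph{Step 2: behavior at $x_0$.} As $x\to x_0$ in $S$, we have $u_0-i\sim iy'(t_0)(x-x_0)$. Thus $p_0=p_{-1}+\gamma g(u_0)$ has a simple pole at $x_0$. With \eqref{eq:FI} we get
\begin{equation}\label{eq:pole}
p_0\sim\frac{\gamma}{2iy'(t_0)(x-x_0)},\qquad u_1\sim p_1\sim p_0,\qquad \gamma I_1\sim p_0^2 .
\end{equation}
We show that $\gamma I\sim p_0^2$ in two situations.

First let $x\to x_0$ with $|\arg p_0|\le 2\pi/5$. Such $x$ lie in $S$ by \eqref{eq:pole}. Estimate \eqref{eq:tail}, started at the index $1$, shows that $I-I_1$ is bounded. So $\gamma I\sim p_0^2$. In particular, $I$ is not constant.

Next let $x\to x_0$ in $\Omega$. For $n\ge1$, the segment $[u_n,u_{n+1}]$ has modulus at least $|u_n|\ge|u_1|\ge2$. Also $|p_{n-1}|\le|u_n|$, so $|p_n|\le C|u_n|$. Identity \eqref{eq:FI} gives $|p_n|^2\le C(\log|u_n|+|I_n|)$. Therefore, by \eqref{eq:D},
\[
|I_{n+1}-I_n|\le C\frac{|p_n|^3}{|u_n|^3}\le C(1+|I_n|)\frac{|p_n|}{|u_n|^2}.
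\]
Put $s_n=\re u_n+\im u_n$. Then $s_n\asymp|u_n|$ and $|p_n|\le s_{n+1}-s_n\le Cs_n$. Hence
\[
\sum_{n\ge1}\frac{|p_n|}{|u_n|^2}\le C\sum_{n\ge1}\Bigl(\frac1{s_n}-\frac1{s_{n+1}}\Bigr)\le\frac{C}{s_1}\to0 .
\]
Gronwall's inequality gives $I-I_1=o(1+|I_1|)$, and again $\gamma I\sim p_0^2$.

\emph{Step 3: counting preimages.} Consider a sequence in $\Omega/\Z$ along which $I$ converges to a point of the upper half-plane. It cannot accumulate on the real axis, where $I$ is real. By Steps 1 and 2 it cannot accumulate on $\im x=\rho$. Any other limit point belongs to $\Omega/\Z$. Thus $I$ is a proper holomorphic map from the open set $\Omega/\Z$ to the upper half-plane. Such a map takes every value equally often, counted with multiplicity.

We count the preimages of $iL$ as $L\to+\infty$. They tend to $x_0$. By Step 2, and since $p_0$ lies in the first quadrant, they satisfy
\[
q:=p_0/\sqrt{\gamma L}\to e^{i\pi/4}.
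\]
By \eqref{eq:pole}, $q$ is a local coordinate. On the disc $|q-e^{i\pi/4}|\le1/4$, Step 2 gives $I/L\to q^2$ uniformly. By Rouch\'e's theorem, the equation $I=iL$ has exactly one solution there, counted with multiplicity. So every value is taken at most once on $\Omega/\Z$.
\end{proof}

\begin{theorem}\label{thm:edge}
For every $\gamma>0$, the function $I$ has exactly one stable zero $x_*$ modulo $1$, and $I'(x_*)>0$.
\end{theorem}

\begin{proof}
A stable zero exists by Lemma~\ref{lem:limit}. Near any stable zero $x_*$, write $I(x)\sim b(x-x_*)^k$ with real $b\ne0$. If $k=1$, then $b>0$ by Lemma~\ref{lem:stable}. For small $\tau>0$, the equation $I=i\tau$ has $k$ solutions near $x_*$. They approach $x_*$ in equally spaced nonreal directions, and at least one of them has $\im x>0$. That solution belongs to $\Omega$ by Lemma~\ref{lem:open}(ii). Lemma~\ref{lem:inj} now shows that the stable zero is unique modulo $1$.

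By Lemma~\ref{lem:two} there is another real zero, and $I'<0$ there by Lemma~\ref{lem:stable}. Since $I$ is periodic, it passes from negative to positive values at some zero. That zero is stable, so it is $x_*$. Hence $k$ is odd and $b>0$. If $k\ge3$, the solutions in the directions $\pi/(2k)$ and $5\pi/(2k)$ would both belong to $\Omega$. Therefore $k=1$.
\end{proof}

\section{The cascade of ground states}

We now fix $\theta\in(0,1/4]$ different from all the numbers $U(x_*+n)$, and choose $x_*$ so that $U(x_*)<\theta<U(x_*+1)$. By Lemma~\ref{lem:limit} and Theorem~\ref{thm:edge}, normalized ground states satisfy
\begin{equation}\label{eq:conv}
u_n\to U(x_*+n)\quad\text{for each $n$, as }P\to\infty .
\end{equation}
This also applies to their mirror images. So, for large $P$, no entry of a ground state equals $\theta$, and the width is locally constant on the set of ground states.

To compare two vectors $\bu$ and $\bv$, we write $g(v_n)-g(u_n)=b_n(v_n-u_n)$, where
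\[
b_n=\frac{1-u_nv_n}{(1+u_n^2)(1+v_n^2)} .
\]
If $0<u_n,v_n\le1/2$, then $b_n\ge1/3$. In general $|b_n|\le1/(u_nv_n)$. So if both vectors satisfy the lower bound of Lemma~\ref{lem:asym}(ii) for $1\le n\le m$, then
\begin{equation}\label{eq:b}
n(\gamma|b_n|+\lambda)\le\frac{C}{n\log(n+1)}+\frac CN\qquad(1\le n\le m).
\end{equation}

\subsection{Symmetry}

\begin{lemma}\label{lem:sym}
For large $P$, every ground state is site-centered or bond-centered.
\end{lemma}

\begin{proof}
Suppose that this fails along a sequence $P\to\infty$. Let $\bu$ be such a ground state and $\bv$ its mirror image, both normalized. Let their maxima be first attained at $m$ and $m'$. We may assume $m\le m'$. Letting $n\to\infty$ in \eqref{eq:FI} gives $\sum_nD_n=0$. Reflection reverses the sign of each term \eqref{eq:D}, so
\begin{equation}\label{eq:balance}
I_m(\bu)=I_{m'}(\bv).
\end{equation}

The nonzero vector $\bw=\bv-\bu$ satisfies $\Delta w_n=(\gamma b_n-\lambda)w_n$. For $n\le0$ the coefficient is at least $\gamma/4$. By the maximum principle, $|w_n|\le|w_0|$ there, and so $w_0\ne0$. By \eqref{eq:conv}, any entrywise limit of $\bw/w_0$ solves the linearized edge equation at $x_*$ and is bounded for $n\le0$. The maximum principle identifies this limit, and we get $w_n/w_0\to\varphi_n/\varphi_0$.

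Gronwall's inequality and \eqref{eq:b} give, for $1\le n\le m$,
\[
|w_{n+1}-w_n|\le C|w_0|\log^C(n+2),\qquad |w_n|\le C|w_0|\,n\log^C(n+2).
\]
By \eqref{eq:D} and Lemma~\ref{lem:asym}(ii), it follows that $|D_n(\bv)-D_n(\bu)|\le C|w_0|/(1+n^2)$ for all $n<m$. Dominated convergence yields
\[
\frac{I_m(\bv)-I_m(\bu)}{w_0}\to\frac{I'(x_*)}{\varphi_0}>0 .
\]
On the other hand, \eqref{eq:balance} and \eqref{eq:D} give
\[
|I_m(\bv)-I_m(\bu)|\le\sum_{m\le n<m'}|D_n(\bv)|\le\frac{C\log N}{M^3}(M-v_m)=\frac{C\log N}{M^3}|w_m|=o(|w_0|).
\]
This is a contradiction.
\end{proof}

The width of a site-centered ground state is odd, and that of a bond-centered one is even.

\subsection{Ground states of equal power}

Let $\bu$ and $\bv$ be ground states of the same large power. The symbols $\lambda$, $M$, $N$ refer to $\bu$, and $\lambda_v$, $M_v$ refer to $\bv$. We treat two cases together.
\begin{itemize}
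\item If $\bu$ and $\bv$ have the same type, put $\iota=0$ and $\tilde\bv=\bv$.
\item If $\bu$ is site-centered and $\bv$ is bond-centered, put $\iota=1$ and $\tilde v_n=(v_n+v_{n+1})/2$.
\end{itemize}
In both cases $\tilde\bv$ has the type of $\bu$ and has maximum $M_v$. Translate $\tilde\bv$ so that the two centers coincide, and define
\[
\bw=\tilde\bv-\bu,\qquad \delta=\frac{M_v-M}{M},\qquad \nu=\frac{\lambda_v-\lambda}{\lambda},\qquad
\varepsilon=M(|\delta|+|\nu|)+\iota .
\]
By Lemma~\ref{lem:asym}(i), $\delta$ and $\nu$ tend to zero. If $\varepsilon=0$, the recurrence started at the center gives $\bu=\bv$. We therefore assume $\varepsilon>0$.

\begin{lemma}\label{lem:compare}
We have $M\nu=4M\delta+o(\varepsilon)$. Moreover,
\[
w_n=M\delta(\cos t-2t\sin t)+o(\varepsilon),\qquad t=\sqrt\lambda\,(m-n),
\]
uniformly for $t$ in compact subsets of $[0,\pi/2)$.
\end{lemma}

\begin{proof}
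Shift the common index so that $n=1$ is the first index with $\min(u_n,\tilde v_n)\ge\theta$. Then $m\sim N/2$, and $\min(u_n,\tilde v_n)\asymp n\sqrt{\log(n+1)}$ for $1\le n\le m$. With $b_n$ formed from $\bu$ and $\tilde\bv$, we have
\begin{equation}\label{eq:w}
\Delta w_n=(\gamma b_n-\lambda)w_n-\nu\lambda\tilde v_n+r_n .
\end{equation}
Here $r_n=0$ if $\iota=0$. If $\iota=1$, then
\[
r_n=\gamma\Bigl(\frac{g(v_n)+g(v_{n+1})}2-g(\tilde v_n)\Bigr)=O(n^{-3})\qquad(1\le n\le m).
\]

By symmetry about the center, $|w_n|\le|w_m|+\sum_{k=n+1}^m(k-n)|\Delta w_k|$. So \eqref{eq:b}, \eqref{eq:w} and Gronwall's inequality give
\begin{equation}\label{eq:wbound}
|w_n|\le C\varepsilon\Bigl(\frac{\log N}{\log(n+2)}\Bigr)^C\qquad(0\le n\le m).
\end{equation}
Now let $n<0$. If $\iota=0$ and $\max(u_0,v_0)\le1/2$, the maximum principle gives $|w_n|\le|w_0|+C|\nu|\lambda$. Otherwise, $|w_n|\le\max(u_0,\tilde v_0)\le2|w_0|+\iota$. Hence $\|\bw\|_\infty\le C\varepsilon\log^CN$.

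Pass to a subsequence along which $M\delta/\varepsilon\to\alpha$ and $M\nu/\varepsilon\to\beta$. For $t$ in a compact subset of $[0,\pi/2)$, we have $b_n/\lambda\to0$, $r_n/(\lambda\varepsilon)\to0$ and $\tilde v_n/M\to\cos t$. By \eqref{eq:w}, $w_n/\varepsilon$ converges to the solution of $f''+f=-\beta\cos t$ with $f(0)=\alpha$ and $f'(0)=0$. This solution is
\[
f(t)=\alpha\cos t-\tfrac12\beta\,t\sin t .
\]

It remains to show that $\beta=4\alpha$. Since the powers are equal,
\begin{equation}\label{eq:mass}
\sum_nw_n(u_n+\tilde v_n)=\|\tilde\bv\|^2-P=-\frac\iota4\sum_n(v_{n+1}-v_n)^2=O(\iota\lambda P)=o(\varepsilon MN).
\end{equation}
By \eqref{eq:wbound}, $|w_n|\le C\varepsilon$ for $\sqrt N\le n\le m$. For $n<\sqrt N$, monotonicity gives $u_n+\tilde v_n\le C(\varepsilon+\sqrt{N\log N})$. Only $o(N)$ of the entries with $n<\sqrt N$ exceed $\theta$, and the others have a bounded sum. These indices contribute $o(\varepsilon MN)$ to \eqref{eq:mass}, as two cases show.
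\begin{itemize}
\item If $\varepsilon\ge N^{2/3}$, then $|w_n|\le C\varepsilon$ and $\sum(u_n+\tilde v_n)=o(MN)$ in this range.
\item If $\varepsilon<N^{2/3}$, the contribution is at most $C\varepsilon N^{5/3}\log^CN$.
\end{itemize}
By symmetry and dominated convergence, \eqref{eq:mass} gives
\[
0=\int_0^{\pi/2}f(t)\cos t\,dt=\frac{\pi}{4}\alpha-\frac{\pi}{16}\beta . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:same}
For large $P$, there is at most one ground state of each type, up to translation.
\end{lemma}

\begin{proof}
Let $\bu\ne\bv$ have the same type and center. By Lemma~\ref{lem:compare}, $\delta$ and $\nu$ are nonzero and have the same sign. We may assume $M_v>M$ and $\lambda_v>\lambda$. Choose $s\in(0,1)$ with $(1+s)M^2=(1-s)M_v^2$. Join the left half of $\sqrt{1+s}\,\bu$ to the right half of $\sqrt{1-s}\,\bv$; the two halves agree at the center. The resulting vector has power $P$. By \eqref{eq:scale}, its energy is
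\[
\tfrac12H(\sqrt{1+s}\,\bu)+\tfrac12H(\sqrt{1-s}\,\bv)\le E(P)+\tfrac12sP(\lambda-\lambda_v)<E(P).
\]
This is impossible.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\bu$ be a site-centered and $\bv$ a bond-centered ground state of the same large power. Then $j=N(\bv)-N(\bu)$ equals $1$ or $-1$, and $\lambda_v-\lambda=-(2+o(1))j\lambda/N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}, $\nu=4\delta+o(|\delta|+1/M)$. Since $\lambda M^2\to\infty$, the values of $\lambda M^2-\gamma G(M)$ for $\bv$ and for $\bu$ differ by
\[
\lambda M^2\bigl(6\delta+o(|\delta|+1/M)\bigr).
\]
As $N/M\to0$, Lemma~\ref{lem:asym}(iii) gives
\begin{equation}\label{eq:twothirds}
N|\delta|\le\tfrac23+o(1).
\end{equation}
In particular, $\nu=O(1/N)$ and $\varepsilon=O(M/N)$. We will prove that
\begin{equation}\label{eq:j}
j=-2N\delta+o(1).
\end{equation}
Since $j$ is odd, \eqref{eq:twothirds} and \eqref{eq:j} imply both assertions.

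To prove \eqref{eq:j}, we count the steps that each vector needs to reach a given height. Normalize $\bu$ and $\bv$, and put
\[
V(s)=\gamma G(s)-\lambda s^2,\qquad \Theta(s)=\int_\theta^sV(\tau)^{-1/2}\,d\tau\qquad(\theta\le s\le M/2).
\]
By \eqref{eq:half}, $V\asymp G$ and $s|\Theta''|+s^2|\Theta'''|\le CV^{-1/2}$. Fix a small $\eta>0$. Identity \eqref{eq:FI} can be written as
\[
p_n^2=\gamma G(u_n)+\gamma g(u_n)p_n-\lambda u_nu_{n+1}+\gamma I_n .
\]
By Lemma~\ref{lem:asym}, for $1\le n\le2\eta N$ this gives
\[
p_n^2=V\bigl(\tfrac12(u_n+u_{n+1})\bigr)+O(n^{-2}+N^{-1}\log N).
\]
The same holds for $\bv$ with the same $V$, because $|\nu|\lambda M^2=O(N^{-1}\log N)$. The midpoint rule now yields
\[
\Theta(u_{n+1})-\Theta(u_n)=1+O\Bigl(\frac1{n^2}+\frac{\log N}{N\log(n+1)}\Bigr),
\]
and likewise for $\bv$. Summed over $K\le n\le2\eta N$, the errors are $O(1/K+\eta)$ for large $P$. For each fixed $K$, we have $\Theta(u_K)-\Theta(v_K)\to0$ by \eqref{eq:conv}.

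Take $n=\lfloor\eta N\rfloor$. The centers of $\bu$ and $\bv$ lie at $(N+1)/2$ and $(N+j+1)/2$, and $j=o(N)$. So the entry of $\tilde\bv$ that is aligned with $u_n$ in Lemma~\ref{lem:compare} is
\[
\hat v=\tfrac12\bigl(v_{n+(j-1)/2}+v_{n+(j+1)/2}\bigr).
\]
As $K$ is arbitrary, the preceding estimates give
\[
\Theta(\hat v)-\Theta(u_n)=\frac j2+O(\eta)+o(1).
\]

On the other hand, this index corresponds to $t=\pi/2-\pi\eta+o(1)$. Between $u_n$ and $\hat v$ we have $V\sim\lambda M^2\sin^2t$. Lemma~\ref{lem:compare} therefore gives
\[
\Theta(\hat v)-\Theta(u_n)=\frac{N\delta}{\pi}(\cot t-2t)+o(1)=-N\delta+O(\eta)+o(1).
\]
Letting $\eta\to0$ proves \eqref{eq:j}.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\gamma>0$. There are an integer $N_0$ and a strictly increasing sequence $(P_N)_{N\ge N_0}$ with
\[
P_N\sim\frac{\gamma}{\pi^2}N^3\log N\qquad(N\to\infty)
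\]
such that the following hold for $N>N_0$. Ground states of \eqref{eq:E} are counted up to phase and translation.
\begin{enumerate}
\item[{\rm(i)}] For $P_{N-1}<P<P_N$ there is exactly one ground state. It has width $N$. It is site-centered if $N$ is odd and bond-centered if $N$ is even.
\item[{\rm(ii)}] For $P=P_N$ there are exactly two ground states, one of each type, with widths $N$ and $N+1$. The eigenvalue of the first exceeds that of the second by $(2\pi^2+o(1))N^{-3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_*$ be large. By Lemmas~\ref{lem:sym} and \ref{lem:same}, there are one or two ground states of power $P_*$. By Lemma~\ref{lem:exist}(i) and the continuity of $E$, any sequence of ground states with $P\to P_*$ has translates that converge to one of them along a subsequence. The eigenvalues converge too, and the widths are eventually equal to that of the limit.

If there is one ground state at $P_*$, all ground states of nearby powers therefore have its width. If there are two, Lemma~\ref{lem:cross} shows that their widths are $N$ and $N+1$ for some $N$, and that the wider one has the smaller eigenvalue. By Lemma~\ref{lem:exist}(iii), only the wider one can be a limit as $P\downarrow P_*$, and only the narrower one can be a limit as $P\uparrow P_*$. So all ground states have width $N$ just below $P_*$ and width $N+1$ just above it.

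Thus the powers with two ground states form a closed discrete set. Outside this set the width is a locally constant function of $P$, and it increases by exactly one at each point of the set. By Lemma~\ref{lem:asym}(i), the width tends to infinity. Let $P_N$ be the power at which it passes from $N$ to $N+1$. The asymptotic formulas follow from Lemmas~\ref{lem:asym}(i) and \ref{lem:cross}.
\end{proof}

\begin{corollary}\label{cor:PN}
Let $\gamma>0$ and $P>P_{N_0}$.
\begin{enumerate}
\item[{\rm(i)}] The Peierls--Nabarro barrier $E_b(P)-E_s(P)$ vanishes exactly at the powers $P_N$. On $(P_{N-1},P_N)$ it has the sign of $(-1)^{N+1}$.
\item[{\rm(ii)}] Every ground state of power $P$ is orbitally stable in $\ell^2$, modulo phase alone, for the equation $i\,d\phi_n/dz=-\Delta\phi_n+\gamma\phi_n/(1+|\phi_n|^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). If symmetric vectors converge in $\ell^2$ to a nonzero limit, their centers remain bounded. So Lemma~\ref{lem:exist}(i) shows that $E_s(P)=E(P)$ if and only if there is a site-centered ground state. The same holds for $E_b$ and bond-centered ground states. Now apply Theorem~\ref{thm:main}.

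(ii). We follow Cazenave and Lions \cite{CL}. The flow is globally defined on $\ell^2$ and conserves $H$ and the power. By Lemma~\ref{lem:exist}(i), a solution that starts close to the set of ground states remains close to it. By Theorem~\ref{thm:main}, this set is a union of circles $\{e^{i\alpha}\bu\ |\ \alpha\in\R\}$ whose mutual distances are bounded below. A continuous trajectory therefore remains close to one circle.
\end{proof}

Part (ii) includes the powers $P_N$. So both solitons remain pinned to the lattice even where the barrier vanishes. This agrees with the numerical observation in \cite{NVS} that the effective barrier is not zero.

\subsection{Higher dimensions}

On $\Z^d$, define $H$ by summing the squared differences over all nearest-neighbor bonds. For large $\gamma$, a simple argument shows that the loss of uniqueness persists.

\begin{proposition}
Let $d\ge2$ and $\gamma>16d$. There are arbitrarily large powers with two positive ground states on $\Z^d$ that are not related by a symmetry of the lattice.
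\end{proposition}

\begin{proof}
Inequality \eqref{eq:scale} and Lemma~\ref{lem:exist}, apart from the statement on monotonicity in $n$, hold with the same proofs. Suppose that a ground state has an entry $u_n=\sqrt3$, and let $\bw$ be obtained by adding a small fixed $\tau$ to it. Since $g'(\sqrt3)=-1/8$, the Euler--Lagrange equation gives
\[
H(\bw)-H(\bu)=2\sqrt3\,\lambda\tau+(2d-\gamma/8)\tau^2+O(\tau^3).
\]
For large $P$ this is less than a negative constant, whereas \eqref{eq:scale} bounds it below by $-o(1)$. So no entry equals $\sqrt3$ when $P$ is large.

If the proposition were false, the number of entries above $\sqrt3$ would be a locally constant function of large $P$, and hence a constant $k$. The vector $(\bu-\sqrt3)_+$ would be supported on $k$ sites, so its squared norm would be at most $C_kH(\bu)$. Also $\|\min(\bu,\sqrt3)\|^2\le CH(\bu)$. Hence $P=O(E(P))$, contrary to Lemma~\ref{lem:exist}.
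\end{proof}

\section{Conclusion}

We have classified the ground states of large power of the self-focusing saturable NLS equation on $\Z$ with constant background intensity. For every $\gamma>0$, the ground state gains one site at a time, changes its symmetry type at each step, and fails to be unique exactly at the transition powers $P_N$. The Peierls--Nabarro barrier therefore changes sign infinitely often. For computation, this means that positivity and stability do not identify the ground state by continuation in $P$, however fine the mesh. The two symmetry types must be compared, and for large $P$ no other candidates are needed.

The index $N_0$ depends on $\gamma$ and is not explicit, so the theorem does not locate the first few transitions seen in \cite{HMSK}. In dimensions $d\ge2$ we have proved only the repeated loss of uniqueness, and only for $\gamma>16d$. A description of the planar cascade \cite{VJ}, and the case of a variable background intensity, remain open.

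\end{document}
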